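# A general approach for absorbing the offline factor in incremental approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Nagarajan, Rajaraman and Williamson showed how to turn an augmentation subroutine that loses a factor α against the optimum into incremental algorithms of competitive ratio 4α (deterministic) and eα (randomized). We show that the two losses need not multiply. Suppose that the subroutine can be interrupted, and that it pays the factor α only on the increase of a suitable price function. Then the deterministic ratio is 4 for α ≤ 2 and α²/(α−1) for larger α, and the randomized ratio is αe^{1/α}. A second theorem covers subroutines that cannot be interrupted.

We obtain polynomial-time algorithms of ratio 4+ε for incremental k-vertex cover, ln n + O(1) for incremental k-set cover, and 4 (randomized: e) for incremental facility location. The constants 4 and e are optimal even with unlimited computation, and the term ln n is optimal unless P = NP. For incremental k-MST we lower the best known ratios from 7.77 and 5.28 to 5.83 and 4.32.

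## 1 Introduction

**1.1 Incremental problems** A utility is laying cable outward from a substation and does not know when its funding will stop. Whenever that happens, it would like to have spent not much more than the cheapest network serving the same number of homes. This is the *incremental k-MST problem*. Given a metric space and a root, we must grow a tree edge by edge so that, for every k, the tree on k vertices costs at most R times as much as the best rooted tree on k vertices. The factor R is the *competitive ratio*.

Covering problems have similar versions. In *incremental k-vertex cover* we order the vertices of a vertex-weighted graph, and compare the shortest prefix covering k edges with the lightest set covering k edges. In *incremental k-set cover* we order weighted sets and count covered elements. In Plaxton's *incremental facility location* problem [24], connection costs are multiplied by a growing parameter, and an open facility can never be closed.

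An efficient algorithm for such a problem faces two obstacles. It does not know where it will be stopped, which alone forces a ratio of 4, or e with randomization. It also cannot solve the offline problem exactly, and must settle for some factor α. The general theorem of Lin, Nagarajan, Rajaraman and Williamson [21, Theorem 2.1] pays the product of these losses.

**1.2 Our contribution** We strengthen that theorem in two ways. In [21], a (γ, δ)-augmentation extends a solution S to one of any desired benefit, at cost at most γ·cost(S) plus δ times the optimum. The resulting ratio is 4γδ, and eδ with randomization when γ = 1. This bound gives no credit for the benefit that S already has.

Our first theorem uses *plans*, which are augmentations that proceed in steps and pay a factor α only for what is new. Treating plans as ordinary augmentations would give the ratios 4γδα and eδα. Theorem 2.1 gives

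$$4\gamma\delta\ \ (\alpha\le 2),\qquad \gamma\delta\,\frac{\alpha^2}{\alpha-1}\ \ (\alpha\ge 2),\qquad \delta\,\alpha e^{1/\alpha}\ \ (\text{randomized},\ \gamma=1).$$

In particular, a deterministic algorithm absorbs an offline factor of 2 entirely. Instead of using geometrically growing budgets, the algorithm chooses its phases backwards, starting from the last one.

Our second theorem, Theorem 4.1, applies when the augmentation is made in a single step but earns a *rebate*: ρ times the optimal cost of the benefit already reached. The ratio 4γδ then becomes $(\sqrt{\gamma\delta}+\sqrt{\gamma\delta-\rho})^2$. We prove that k-MST has such an augmentation with γ = ρ = 1 and δ = 2+ε.

Table 1 lists the consequences. The concluding section of [21] leaves the best achievable ratios open. We determine them for facility location, for deterministic k-vertex cover, and to first order for k-set cover. We do not improve the results of [21] on median problems.

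| Problem | Previous det. | Previous rand. | New det. | New rand. | Lower bound |
|---|---|---|---|---|---|
| k-vertex cover | 8 | 2e ≈ 5.44 | **4+ε** | **2√e+ε ≈ 3.30** | 4 / e |
| k-set cover | 4 ln n + O(1) | e ln n + O(1) | **ln n + O(1)** | **ln n + O(1)** | (1−ε) ln n |
| Facility location | 5.95 | 4.04 | **4** | **e** | 4 / e |
| k-MST | 7.77 | 5.28 | **3+2√2+ε ≈ 5.83** | **4.32** | 4 / e |

*Table 1: Competitive ratios achievable in polynomial time. The previous bounds combine [21] with the best offline algorithms we know of [11, 25, 20, 26]. The lower bounds 4 (deterministic) and e (randomized) are unconditional. The one for set cover is an NP-hardness result [10].*

**1.3 Related work** Geometric budgets appear in work on minimum latency by Blum et al. [4]. Goemans and Kleinberg [14] added a random shift and viewed a sequence of phases as a path in an acyclic graph. Chrobak, Kenyon, Noga and Young [9] studied the underlying *online bidding* problem, whose optimal ratios are 4 and e. Our randomized algorithm solves a linear program over phases, similar to one in their lower bound proof.

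Better offline algorithms are unlikely to give our first three results through [21]. Vertex cover is hard to approximate below 2 under the unique games conjecture [19]. Under standard assumptions, set cover is hard below ln n [10] and facility location below 1.463 [16].

The closest precedent for the rebate is due to Karpinski, Măndoiu, Olshevsky and Zelikovsky [18]. By reusing earlier edges they obtain the factor 4.311 for quality-of-service Steiner trees, which is also our randomized constant for k-MST. In their problem the terminal sets are given and nested, and the objective is one weighted sum. In ours the optimal trees for different k may share only the root. Arutyunova and Röglin [3] refined the framework of [21] to obtain the existential bound 3+2√2 for hierarchical radius and diameter clustering. For incremental medians see [23, 9, 8], and for another version of incremental facility location see [2].

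Our subroutines adapt known offline methods. For vertex cover we use the primal-dual method with guessing [11, 22]. For set cover we use the greedy algorithm [25] with a guessed heaviest set and a linear programming bound, as in [7]. For k-MST we use the growth process of Goemans and Williamson [15], Garg's threshold search [12, 13] phrased with neutral sets as in [5], and the guessing step of Arora and Karakostas [1]. The comparison of the resulting tree with a path, which Lemma 5.2 extends, is due to Chaudhuri, Godfrey, Rao and Talwar [6].

## 2 A general framework for incremental optimization with plans

We fix notation in Section 2.1 and prove the first general theorem in Section 2.2.

**2.1 Problem definitions** As in [21], an instance is a quadruple ⟨U, ⪯, ben, cost⟩. Here ⟨U, ⪯⟩ is a poset of solutions, and ben and cost are nonnegative and nondecreasing on it. There is a solution ∅ of cost 0. Except in Section 3.3, benefits are integers whose maximum B is polynomial in the input size.

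Let opt(p) be the least cost of a solution of benefit at least p. For a chain 𝒞, let cost(𝒞, p) be the cost of its first member of benefit at least p. A possibly random chain is *R-competitive* if E[cost(𝒞, p)] ≤ R·opt(p) for 1 ≤ p ≤ B.

**Definition 2.1.** Let γ, α ≥ 1 and δ > 0. A *(γ, δ, α)-plan* P consists of a nondecreasing *price function* $g_P:\{0,\dots,B\}\to[0,\infty]$ and a subroutine Follow(P, S) that returns a chain starting at the given solution S. We require that whenever q ≤ ben(S), q < p and $g_P(p)<\infty$, this chain has a member of benefit at least p and cost at most

$$\gamma\,\mathrm{cost}(S)+\delta\big[\,g_P(q)+\alpha\,(g_P(p)-g_P(q))\,\big].$$

A finite family of plans is *complete* if its envelope $b(p)=\min_P g_P(p)$ satisfies b(p) ≤ opt(p) for 1 ≤ p ≤ B. We set b(0) = 0. The family is *efficient* if its members, prices and subroutines can all be computed in polynomial time.

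**Remark 2.1.** A plan remains a plan when α is increased. A (γ, δ)-augmentation to benefit p is a (γ, δ, 1)-plan whose price is opt(p) up to p and infinite afterwards. So the bounds 4γδ and eδ of [21] are special cases of Theorem 2.1.

**2.2 A generic incremental algorithm** For each p ≥ 1, fix a plan $P_p$ attaining b(p), and write $g_p$ for its price function. A *schedule* is a sequence $0=p_0<p_1<\dots<p_m=B$. We view it as a path in the acyclic graph with an arc (q, p) for all 0 ≤ q < p ≤ B. For 1 ≤ k ≤ B define

$$c_k(q,p)=\begin{cases}0&\text{if }k\le q,\\ g_p(q)+\alpha\big(g_p(\min\{k,p\})-g_p(q)\big)&\text{if }k>q.\end{cases}$$

**Algorithm 1** PlanApprox(γ, δ, α)

1. Choice of the schedule:
   - 1D: (Deterministic, α ≥ 2) Start with p = B. While p > 0, put p in the schedule and replace it by the largest q < p with $\gamma\alpha\,b(q)\le(\alpha-1)\,g_p(q)$. Note that q = 0 always qualifies.
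   - 1R: (Randomized, γ = 1) Find a unit flow z from 0 to B that minimizes R subject to $\sum_{q<p}z(q,p)\,c_k(q,p)\le R\,b(k)$ for all k. Decompose z into paths and sample one according to its flow.
2. Iteration i: With $S_0=\emptyset$, compute Follow($P_{p_i},S_{i-1}$) and cut it off at its first member $S_i$ of benefit at least $p_i$.
3. Termination: Return the concatenation 𝒞 of these chains.

**Theorem 2.1.** *Suppose that a complete family of (γ, δ, α)-plans is given.*

*(i) If α ≥ 2, the deterministic algorithm is γδα²/(α−1)-competitive. Hence the ratio 4γδ is achievable whenever α ≤ 2.*

*(ii) If γ = 1, the randomized algorithm is $\delta\alpha e^{1/\alpha}$-competitive.*

*Both algorithms run in polynomial time if the family is efficient.*

*Proof.* The running time is clear, since the linear program has O(B²) variables. For $p_{i-1}<p\le p_i$, Definition 2.1 gives

$$\mathrm{cost}(\mathcal C,p)\le\gamma\,\mathrm{cost}(S_{i-1})+\delta\big[\alpha\,g_{p_i}(p)-(\alpha-1)\,g_{p_i}(p_{i-1})\big].\tag{2.1}$$

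For $p=p_i$ the right side also bounds $\mathrm{cost}(S_i)$.

*Deterministic case.* We show by induction that $\mathrm{cost}(S_i)\le\delta\alpha\,b(p_i)$. This holds for i = 0. If it holds for i−1, the choice of $p_{i-1}$ gives

$$\gamma\,\mathrm{cost}(S_{i-1})\le\delta\gamma\alpha\,b(p_{i-1})\le\delta(\alpha-1)\,g_{p_i}(p_{i-1}).$$

So the right side of (2.1) is at most $\delta\alpha\,g_{p_i}(p)$. For $p=p_i$ this equals $\delta\alpha\,b(p_i)$, which completes the induction and is within the claimed ratio. Any p strictly between $p_{i-1}$ and $p_i$ failed the test in Step 1D. Thus $g_{p_i}(p)<\gamma\alpha\,b(p)/(\alpha-1)$, and (i) follows.

*Randomized case.* Summing (2.1) over the phases gives $\mathrm{cost}(\mathcal C,k)\le\delta\sum_i c_k(p_{i-1},p_i)$. It therefore suffices to show that the linear program is feasible with $R=\alpha e^{1/\alpha}$. By the minimax theorem, this holds if for every probability vector $(w_1,\dots,w_B)$ some schedule satisfies

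$$\sum_i\sum_k w_k\,c_k(p_{i-1},p_i)\le R\sum_k w_k\,b(k).\tag{2.2}$$

There are finitely many schedules, so by continuity we may assume that all $w_k$ are positive. Let $W(q)=\sum_{k>q}w_k$. For real t, let k(t) be the least k with $W(k)\le e^{-t}$. Then k(t) = 0 for t ≤ 0, k(t) = B for large t, and

$$\int_0^\infty e^{-t}\,b(k(t))\,dt=\sum_k w_k\,b(k).\tag{2.3}$$

Let Z be 1/α plus an exponential random variable of mean 1−1/α, so that E[Z] = 1. For u ∈ (0, ∞], put $\phi(Z,u)=e^Z$ if Z < u and $\phi(Z,u)=\alpha e^u$ otherwise. We claim that

$$\mathrm E[\phi(Z,u)]\le R.\tag{2.4}$$

This is immediate if u ≤ 1/α or α = 1. Otherwise write u = 1/α + v and ν = α/(α−1). Since ν/(ν−1) = α,

$$\mathrm E[\phi(Z,u)]=e^{1/\alpha}\Big(\int_0^v\nu e^{(1-\nu)x}dx+\alpha e^{(1-\nu)v}\Big)=\alpha e^{1/\alpha}.$$

Take a stationary renewal process on the real line whose gaps are distributed as Z. The distinct values of k(t) at its points form a schedule. Each arc (q, p) of this schedule comes from a point t > 0 and the gap Z preceding it, with p = k(t) and q = k(t−Z).

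Put $\Delta_0=g_p(0)$ and $u_0=\infty$. For 1 ≤ j ≤ p put $\Delta_j=g_p(j)-g_p(j-1)$ and $u_j=t+\ln W(j-1)>0$. These numbers depend on t but not on Z, and $\sum_j\Delta_j=b(p)$. Moreover j ≤ q exactly when $Z<u_j$, and $W(q)\le e^{Z-t}$. Hence

$$\sum_k w_kc_k(q,p)=\sum_{j\le q}W(q)\Delta_j+\sum_{q<j\le p}\alpha W(j-1)\Delta_j\le e^{-t}\sum_{j=0}^p\Delta_j\,\phi(Z,u_j).$$

Call the last expression ψ(t, Z). It is nonnegative, so the left side of (2.2) is at most the sum of ψ over all positive points of the process. The process has intensity 1, so by Campbell's formula this sum has expectation $\int_0^\infty\mathrm E[\psi(t,Z)]\,dt$. By (2.3) and (2.4), the integral is at most $R\sum_kw_kb(k)$. Some schedule therefore satisfies (2.2). □

## 3 Applications

We construct plans for two covering problems. We then treat facility location, where the prices are linear and a direct argument does better. The section ends with lower bounds.

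**3.1 The incremental k-vertex cover problem** Solutions are vertex sets ordered by inclusion. The cost of a set is its weight w(·), and its benefit is the number of edges it covers.

**Lemma 3.1.** *For every fixed ε > 0, k-vertex cover has an efficient complete family of (1, 1+ε, 2)-plans.*

*Proof.* There is one plan for each set A of at most ⌈1/ε⌉ vertices and each ω that is zero or a vertex weight. Call a vertex *light* if it is outside A and has weight at most ω.

Start with $y_e=0$ for all edges. Declare the edges covered by A closed and the others open. Raise $y_e$ at the same rate on all open edges. As soon as a light vertex v with an open edge has $\sum_{e\ni v}y_e=w(v)$, append v to a list and close its edges. When no light vertex has an open edge, set $y_e=\infty$ on the edges still open. Every light vertex now has $\sum_{e\ni v}y_e\le w(v)$, with equality if it is listed.

Number the edges in the order in which they were closed, with the open ones last. Their values are nondecreasing. Let L(p) be the sum of the first p values, and set

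$$g(p)=\frac{w(A)+\omega+L(p)}{1+\varepsilon}.$$

The subroutine Follow adds A to S and then adds the listed vertices one at a time.

To prove completeness, let O be optimal for p. If |O| ≤ ⌈1/ε⌉, take A = O and ω = 0. Otherwise let A consist of the ⌈1/ε⌉ heaviest vertices of O, and let ω be the next weight in O. In both cases ω ≤ εw(O) and all vertices of O∖A are light. The edges covered by O have total value at most w(O∖A). Hence L(p) ≤ w(O∖A) and g(p) ≤ w(O).

Now let q ≤ ben(S), q < p and L(p) < ∞. The chain reaches benefit p, and we must show that it adds weight at most

$$w(A)+\omega+2L(p)-L(q)$$

in doing so. This is clear if S ∪ A already covers p edges. Otherwise the listed vertex that completes the task has weight at most ω. Let Z be the set of listed vertices before it.

The set A ∪ Z covers exactly the first t edges, for some t. Let r be the smaller of q and the number of further edges covered by S. Then t + r < p, and S covers at least q−r of the first t edges. Each of the first t edges has at most two ends in Z∖S, and at most one if S covers it. Therefore

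$$w(Z\setminus S)\le 2L(t)-L(q-r)\le L(p)+\big(L(p-r)-L(q-r)\big)\le 2L(p)-L(q).$$

The last step holds because the edge values are nondecreasing. □

**Theorem 3.1.** *For every fixed ε > 0, incremental k-vertex cover has polynomial-time algorithms of ratio 4+ε (deterministic) and 2√e+ε (randomized).*

*Proof.* Combine Lemma 3.1 with Theorem 2.1 and rescale ε. □

**3.2 The incremental k-set cover problem** There are n elements, and each set C has a cost c(C). Let $H_j$ be the j-th harmonic number, with $H_0=0$, and let $H=\max\{H_n,4\}$.

**Lemma 3.2.** *The k-set cover problem has an efficient complete family of (1, 2, H/2)-plans.*

*Proof.* Fix a set A of the instance and a number k ≤ n. Call a set *light* if it costs at most c(A). Let ℓ be the minimum of $\sum_Cc(C)x_C$ over nonnegative vectors x on the light sets that satisfy

$$\sum_{e\notin A}\min\Big\{1,\sum_{C\ni e}x_C\Big\}\ge k-|A|.$$

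This can be written as a linear program. If it is feasible, we create a plan with price

$$g(p)=c(A)+\ell\,(H_k-H_{k-p})/H\qquad(p\le k)$$

and infinite price for p > k. If A is the costliest set of an optimal solution for k, then g(k) ≤ c(A)+ℓ ≤ opt(k). So the family is complete.

Follow adds A. Then, until k elements are covered, it adds a light set of least cost per newly covered element. Suppose that j < k elements are covered, including those of A, and let $d_C$ be the number of uncovered elements in C. The constraint gives $\sum_Cx_Cd_C\ge k-j$, so the chosen set costs at most ℓ/(k−j) per new element.

Let q ≤ ben(S) and q < p ≤ k. The greedy sets that leave the benefit below p cost at most $\sum_{j=q}^{p-1}\ell/(k-j)=H\,(g(p)-g(q))$ in total. The set A and the set that reaches p together cost at most 2c(A) ≤ 2g(q). □

**Theorem 3.2.** *Incremental k-set cover has a deterministic polynomial-time algorithm of ratio H²/(H−2) ≤ H+4 = ln n + O(1).*

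*Proof.* Apply Theorem 2.1(i) with δ = 2 and α = H/2. □

The case k = n is set cover, so a ratio of (1−ε) ln n in deterministic polynomial time would imply P = NP [10].

**3.3 The incremental facility location problem** We are given facilities F and clients in a metric space, n points in all, with integer distances and opening costs. For nonempty Y ⊆ F, let f(Y) be the opening cost and D(Y) the total distance from the clients to Y. We seek sets $Y_\lambda$ that grow with λ > 0, and we compare $f(Y_\lambda)+\lambda D(Y_\lambda)$ with $\mathrm{opt}_\lambda=\min_Y\,(f(Y)+\lambda D(Y))$.

We use the greedy algorithm of Jain et al. [17] in the form of [21, Lemma 5.5], with costs rescaled. Let κ = 2−1/n. Given μ > 0, that algorithm finds in polynomial time a set P such that

$$f(P)+\mu D(P)\le f(Y)+\kappa\mu D(Y)\quad\text{for all }Y.\tag{3.1}$$

We give each facility set P the price $g_P(\lambda)=f(P)+\lambda D(P)/2$. Its true cost at λ is then $g_P(2\lambda)$.

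**Lemma 3.3.** *In polynomial time one can find a family 𝒫 of facility sets whose envelope $b(\lambda)=\min_{P\in\mathcal P}g_P(\lambda)$ is at most $\mathrm{opt}_\lambda$ for all λ > 0.*

*Proof.* Let M be an integer exceeding f(F) and every D({i}). Put into 𝒫 all singletons, the set F, and the set of facilities of zero opening cost if it is nonempty. Add the sets given by (3.1) for all integer powers μ of 2/κ in [1/(2M), 2M].

For 1/M ≤ λ ≤ 2M, one of these μ lies in [λ/2, λ/κ], and (3.1) gives the claim. For λ ≤ 1/M we have λD(Y) < 1 for all Y, so an optimal set has minimum opening cost. Then a singleton or the set of free facilities is optimal.

Finally let λ ≥ 2M. If D(F) ≥ 1, then $g_F(\lambda)\le\lambda D(F)\le\mathrm{opt}_\lambda$. If D(F) = 0, then b(2M) < M, so a set attaining b(2M) has D(P) = 0. Hence $b(\lambda)\le b(2M)\le\mathrm{opt}_{2M}\le\mathrm{opt}_\lambda$. □

**Theorem 3.3.** *Incremental facility location has polynomial-time algorithms of ratio 4 (deterministic) and e (randomized).*

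*Proof.* We may assume that b(λ) > 0 for λ > 0, since otherwise one set has cost zero throughout. For v ≥ b(0), consider the members P of 𝒫 with f(P) ≤ v. Let P(v) be one that maximizes the *reach* $\sup\{\lambda:g_P(\lambda)\le v\}$, with ties broken in a fixed order.

The *bids* are the numbers $\beta^{i+X}$ for integers i. The deterministic algorithm takes β = 2 and X = 0. The randomized one takes β = e and X uniform in [0, 1). Let $Y_\lambda$ be the union of the sets P(v) over all bids with b(0) ≤ v < βb(λ). The map v ↦ P(v) is piecewise constant with polynomially many pieces, so the opening thresholds can be computed in polynomial time.

Fix λ, and write b = b(λ), P* = P(b) and s = λD(P*)/2. The line $g_{P^*}$ takes the values b−s, b and b+s at 0, λ and 2λ. In particular s ≤ b. We claim that

$$f(P(v))\le\min\{v,\,b-s\}\ \text{ for }v<b,\qquad g_{P(v)}(2\lambda)\le\max\{v,\,b+s\}\ \text{ for }v\ge b.$$

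The case v = b is trivial. Otherwise let λ′ be the reach of P(v), and consider the affine function $h=g_{P(v)}-g_{P^*}$. We have h(λ) ≥ 0. If λ′ is finite, then h(λ′) ≤ 0, since otherwise P* would reach further.

If v < b, then λ′ < λ and so h(0) ≤ 0. Together with f(P(v)) ≤ v, this is the first inequality. If v > b, then λ′ > λ. Either λ′ ≥ 2λ and $g_{P(v)}(2\lambda)\le v$, or λ′ < 2λ and h(2λ) ≤ 0. This proves the claim.

Let v* be the unique bid in [b, βb). Serving the clients from P(v*) shows that $Y_\lambda$ costs at most

$$\sum_{\text{bids }v<b}\min\{v,\,b-s\}+\max\{v^*,\,b+s\}.$$

*Deterministic case.* The sum is at most v* < 2b, and the last term is at most 2b.

*Randomized case.* The bids have intensity dv/v, so the expectation is

$$eb-\int_{b-s}^{b}\frac{v-b+s}{v}\,dv+\int_b^{b+s}\frac{b+s-v}{v}\,dv\ \le\ eb-\frac{s^2}{2b}+\frac{s^2}{2b}=eb.\qquad\square$$

**3.4 Lower bounds** In online bidding on {1, …, N}, a player names numbers until one reaches an unknown threshold T. The player pays their sum, which is compared with T. For every R < 4 there is an N for which no deterministic strategy is R-competitive, and the same holds for randomized strategies and R < e [9].

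**Theorem 3.4.** *For incremental k-vertex cover, facility location and k-MST, no deterministic algorithm has ratio below 4 and no randomized algorithm has ratio below e, whatever its running time.*

*Proof.* For vertex cover, take disjoint stars 1, …, N, where star i has $2^i$ edges and all its vertices have weight i. Covering $2^T$ edges has optimal cost T and requires a vertex from some star i ≥ T. So the weights along any ordering form a bidding strategy with no larger ratio.

For k-MST, use a star metric centered at the root, with $2^i$ arbitrarily close points at the end of a spoke of length i. The same argument applies with $k=2^T+1$.

For facility location, take one client and a large M ≥ N². Facility i has opening cost i and lies at distance $M^{-2i}$. At $\lambda=M^{2T-1}$ the optimum is at most T+1/M. A solution with no facility i ≥ T costs at least M, which is at least the sum of all possible bids. So the opening order of an R-competitive solution is an R(1+1/M)-competitive bidding strategy. □

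## 4 A general approach for problems with a rebate

For some problems we can give credit for earlier work but cannot control the order within an augmentation. Let best(x) be the largest benefit of a solution of cost at most x. In this section costs are integers, and we are given a solution $S_0$ of cost 0 and benefit best(0).

**Definition 4.1.** Let γ ≥ 1 and 0 ≤ ρ < δ. A *(γ, δ, ρ)-augmentation* takes reals 0 ≤ x′ < x and a solution S with ben(S) ≥ best(x′). It returns a solution S′ = Augment(S, x′, x) such that

1. S ⪯ S′;
2. cost(S′) ≤ γ cost(S) + δx − ρx′;
3. ben(S′) ≥ best(x).

**Algorithm 2** RebateApprox(β), for β > γ

1. Initialization: Let $x_i=\beta^{i-1+X}$.
   - 1D: (Deterministic) X = 0.
   - 1R: (Randomized) X is uniform in [0, 1).
2. Iteration i ≥ 1: $S_i=\mathrm{Augment}(S_{i-1},x_{i-1},x_i)$.
3. Termination: When $\mathrm{ben}(S_i)=B$, return $S_0,\dots,S_i$.

**Theorem 4.1.** *With suitable choices of β, the deterministic and randomized versions of Algorithm 2 have ratios*

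$$\big(\sqrt{\gamma\delta}+\sqrt{\gamma\delta-\rho}\big)^2\qquad\text{and}\qquad\min_{\beta>\gamma}\frac{(\delta\beta-\rho)(\beta-1)}{(\beta-\gamma)\ln\beta}.$$

*They make $O(1+\log_\beta(1+\mathrm{opt}(B)))$ calls to Augment.*

For ρ = 0 these are exactly the two bounds of [21, Theorem 2.1].

*Proof.* Let K = (δβ−ρ)/(β−γ), so that K = γK/β + δ − ρ/β. Since $x_0<1$, we have $\mathrm{best}(x_0)=\mathrm{best}(0)$. Induction now gives $\mathrm{ben}(S_i)\ge\mathrm{best}(x_i)$ and $\mathrm{cost}(S_i)\le Kx_i$.

If opt(p) = 0, then $S_0$ is optimal for p. Otherwise take the first i with $x_i\ge\mathrm{opt}(p)$. The chain reaches benefit p at cost at most $Kx_i$.

*Deterministic case.* We have $x_i<\beta\,\mathrm{opt}(p)$. The ratio Kβ takes the stated value at $\beta=\gamma+\sqrt{\gamma(\gamma-\rho/\delta)}$.

*Randomized case.* The variable $\log_\beta(x_i/\mathrm{opt}(p))$ is uniform in [0, 1). Hence $\mathrm E[x_i]=\mathrm{opt}(p)\,(\beta-1)/\ln\beta$. □

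## 5 Application to the incremental k-MST problem

The input is a complete graph G with positive integer metric costs c and a root r. Solutions are trees containing r. We write |T| for the number of vertices of T, which is its benefit.

We construct a (1, 2+ε, 1)-augmentation in three steps. Section 5.1 shows that, once the current tree is contracted, there is a path-like subgraph with enough vertices and cost at most 2x−x′. Section 5.2 finds two nested trees that on average compete with every such subgraph. Section 5.3 turns the pair into a single tree.

**5.1 An exchange lemma** For a tree S containing r, let G/S be the graph obtained by merging the vertices of S into r. An edge ru of G/S costs the distance from u to S.

**Definition 5.1.** A connected multigraph J containing r is a *near-tour* if it has a vertex v with the following property: every vertex set that meets J and contains neither r nor v is left by at least two edges of J.

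**Lemma 5.1.** *Let S and O be solutions with best(x′) ≤ |S| < |O| and c(O) ≤ x. Then G/S has a near-tour of cost at most 2x−x′ with at least |O|−|S| non-root vertices, all of them in O.*

*Proof.* Root O at r, and let K be its smallest subtree containing V(O) ∩ V(S). Note that c(O) > x′, because |O| > best(x′).

If c(K) > x′, put v = r and D = ∅. Otherwise add the remaining vertices of O to K in preorder, each with its parent edge. Let K′ be the last tree in this sequence of cost at most x′, and let v be the next vertex. Let D consist of the vertices of K′ that are neither in K nor ancestors of v. By the preorder, D is closed under taking descendants, so O−D is a tree. Also |K′| ≤ best(x′) ≤ |S|.

In both cases, therefore, |D| ≤ |S| − |V(O) ∩ V(S)|. It follows that O−D has at least |O|−|S| vertices outside S.

Let Q be the path from r to v in O. Take each edge of K ∪ Q once and every other edge of O−D twice. In the first case the edges of K are used at most once. In the second case this holds for the edges of K′ and the parent edge of v. Either way these edges cost more than x′, so the total cost is at most 2x−x′. Let J be the image of this multigraph in G/S.

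Consider a set X that meets O−D and avoids V(S) ∪ {v}. Some edge of O−D leaves X. If that edge is doubled, we are done. Otherwise X contains a vertex u of the tree K ∪ Q, all of whose leaves lie in V(S) ∪ {v}. The paths from u up to r and from u down to a leaf both leave X, and they share no edge. So J is a near-tour. □

**5.2 Two nested trees** In this section and the next we work in a complete graph on a set V′ with positive integer costs, not necessarily metric. We are given a set W with r ∈ W ⊆ V′ and a rational η > 0. Every vertex outside W has an edge of cost at most η to W.

For λ ≥ 0 we run the following growth process. Each set X ⊆ V′ has a variable $y_X$, initially zero. The *load* of an edge is the sum of $y_X$ over the sets it leaves, and the edge is *tight* if its load equals its cost. The *clusters* are the components formed by the tight edges. A set X disjoint from W has *slack*

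$$\sigma(X)=\lambda|X|-\sum_{Y\subseteq X}y_Y.$$

A cluster is *active* if it meets W or has positive slack. The variables of all active clusters grow at unit rate until only one cluster remains. A *stage* is a maximal time interval in which the clusters and their status do not change. There are O(|V′|) stages.

The sets with $y_X>0$ form a laminar family, the *support*. A set disjoint from W stops growing when its slack reaches zero. The slack of any X is the sum of the slacks of the maximal support sets inside X, plus λ for each remaining vertex. So all slacks are nonnegative.

Call X *neutral* if it is disjoint from W and its final slack is zero. Since σ is nonnegative and submodular, a union of neutral sets is neutral.

A spanning tree F is *λ-compatible* if its edges are tight at the end and every support set induces a subtree of F. Running Kruskal's algorithm on the edges in the order they become tight gives such a tree $F_\lambda$.

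For a compatible F and a set M ⊇ W, let $T_\lambda(F,M)$ be the smallest subtree of F that contains M and has neutral complement. It exists because such subtrees are closed under intersection. Slack is additive over the components of F left after removing a subtree. So we can compute $T_\lambda(F,M)$ by rooting F at r and deleting every full subtree that is neutral and avoids M.

**Lemma 5.2.** *Let F be λ-compatible, let |M∖W| ≤ 2, and let $T=T_\lambda(F,M)$. Every near-tour J in V′ that contains W satisfies*

$$c(T)-2\lambda|T|\le c(J)-2\lambda|J|+2\eta.$$

*Proof.* Let τ be the duration of the process, and let $\Lambda=2\sum_Xy_X-2\lambda|V'|-2\tau$.

Fix a moment in some stage. Split each inactive cluster into *pieces*, namely its maximal subsets grown so far and its remaining single vertices. The slacks of the pieces sum to zero, so each piece is neutral. The active clusters and the pieces partition V′ into subtrees of F. Contracting them therefore turns T into a tree on the parts that it meets.

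A piece X that is a leaf of this tree must meet M∖W. Otherwise T−X would be a smaller subtree containing M with neutral complement. So at most two pieces are leaves. From time η on there are no pieces at all, because an edge at a vertex of W gains load at rate at least 1 until its ends are in one cluster.

Thus, if a active clusters meet T, their degrees in T sum to at most 2a before time η, and to at most 2a−2 afterwards. The edges of T are tight and its complement is neutral, so integrating over time gives

$$c(T)\le2\sum_{X\cap V(T)\ne\emptyset}y_X-2\tau+2\eta=\Lambda+2\lambda|T|+2\eta.$$

If a active clusters meet J, their degrees in J sum to at least 2a−2. Indeed, each has degree at least 2 unless it contains r or v. If r and v lie in two different clusters, each of these has degree at least 1. No edge is overloaded, and the complement of V(J) has nonnegative slack. Hence

$$c(J)\ge2\sum_{X\cap V(J)\ne\emptyset}y_X-2\tau\ge\Lambda+2\lambda|J|.\qquad\square$$

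Write $T_\lambda=T_\lambda(F_\lambda,W)$. The next lemma lets us transfer two nearby runs to a common value of λ.

**Lemma 5.3.** *Each rational λ ∈ [0, 2η] lies in an efficiently computable closed interval I(λ) with the following properties. For every λ′ ∈ I(λ), the tree $F_\lambda$ is λ′-compatible and the complement of $T_\lambda$ is neutral for λ′. The bit length of the endpoints is bounded by a polynomial in the input size, independently of λ.*

*Proof.* For each stage of the run for λ, record its clusters, their status, and the edges tight at its start. Record also the edges tight at the end. Now treat λ′ ∈ [0, 2η] and the stage lengths $t_i\ge0$ as unknowns. All loads and slacks are linear in them. Impose these constraints:

- At the end, no edge is overloaded and no recorded cluster has negative slack.
- Each edge recorded as tight is tight at the recorded moment.
- Each cluster recorded as inactive has zero slack at the start of that stage.
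- The complement of $T_\lambda$ has final slack zero.

These are polynomially many linear constraints whose coefficients have polynomial bit length, and the run for λ satisfies them. Let I(λ) be the projection of the feasible set onto λ′. Its endpoints are optima of linear programs, which gives the bound on their length.

We claim that any feasible point describes the true run for λ′. Consider a stage with $t_i>0$, at any moment before its end. A recorded active cluster is connected by tight edges. No tight edge leaves it, and it has positive slack or meets W, since otherwise its further growth would violate the first constraint. So it is a true active cluster. Every other true cluster is a union of recorded inactive clusters, and so has zero slack. The correct variables therefore grow at every moment, and at the end the tight edges connect V′. This proves the claim.

The support for λ′ is thus contained in the support for λ, and the edges of $F_\lambda$ are tight. The last constraint gives neutrality. □

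**Lemma 5.4.** *Given k ≤ |V′|, one can find in polynomial time trees $T_-\subseteq T_+$ containing W, and θ ∈ [0, 1], such that*

$$(1-\theta)|T_-|+\theta|T_+|\ge k\qquad\text{and}\qquad(1-\theta)\,c(T_-)+\theta\,c(T_+)\le c(J)+3\eta$$

*for every near-tour J in V′ that contains W and has |J| ≥ k.*

*Proof.* If $|T_0|\ge k$, take $T_-=T_+=T_0$ and apply Lemma 5.2. Assume that $|T_0|<k$. Sets disjoint from W grow only until time η, so for λ = 2η no nonempty set is neutral and $T_\lambda$ spans V′.

Bisection gives $\lambda_1<\lambda_2$ with $|T_{\lambda_1}|<k\le|T_{\lambda_2}|$. After polynomially many steps, $\lambda_2-\lambda_1$ is less than η/(2|V′|) and less than any possible gap between two disjoint intervals of Lemma 5.3. Then $I(\lambda_1)$ and $I(\lambda_2)$ share a point $\lambda\in[\lambda_1,\lambda_2]$.

Write $T(F)=T_\lambda(F,W)$. Both $F_{\lambda_1}$ and $F_{\lambda_2}$ are λ-compatible, and $T(F_{\lambda_i})\subseteq T_{\lambda_i}$ by minimality. In particular $|T(F_{\lambda_1})|<k$. If also $|T(F_{\lambda_2})|<k$, take $T_-=T(F_{\lambda_2})$ and $T_+=T_{\lambda_2}$.

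Otherwise, weight each tight edge by the number of support sets containing both its ends. The λ-compatible trees are exactly the maximum-weight spanning trees of the graph of tight edges. So we can pass from $F_{\lambda_1}$ to $F_{\lambda_2}$ through compatible trees by fewer than |V′| single exchanges. Along the way there are trees F and F′ = F−f+f′ with |T(F)| < k ≤ |T(F′)|.

Let M be W together with the ends of f′. Take $T_-=T(F)$ and $T_+=T_\lambda(F,M)$, which contains $T_-$. The tree $T_+$ contains the path in F between the ends of f′, and hence contains f. So $T_+-f+f'$ is a subtree of F′ that contains W and has neutral complement. This gives $|T_+|\ge|T(F')|\ge k$.

In either case $|T_-|<k\le|T_+|$, and both trees satisfy

$$c(T)-2\lambda|T|\le c(J)-2\lambda|J|+3\eta.$$

This is Lemma 5.2, with the extra η paying for the replacement of $\lambda_2$ by λ when $T=T_{\lambda_2}$. Choose θ so that $(1-\theta)|T_-|+\theta|T_+|=k$, and average the two inequalities. □

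**5.3 An interpolation algorithm**

**Lemma 5.5.** *Given $T_-$, $T_+$ and θ as in Lemma 5.4, and s ≥ η, one can find in polynomial time a tree containing r with at least k vertices and cost at most*

$$(1+\eta/s)\big[(1-\theta)\,c(T_-)+\theta\,c(T_+)\big]+3s.$$

*Proof.* Contract $T_-$ inside $T_+$ and make it the root. A *branch* at a vertex u consists of the full subtree of one child of u and the edge to that child. While the remaining tree costs at least s, choose a deepest u whose branches cost at least s in total, and remove a group of vertices as follows.

If one branch at u costs at least s, remove it. Its vertices form the group, and the child's subtree connects them at cost less than s. Otherwise remove branches at u of total cost in [s, 2s). Their vertices other than u form the group, and the removed edges connect them through u.

In both cases at most one more edge, of cost at most η, attaches the group to $T_-$. So the group can be attached at a cost that is at most 3s, and at most 1+η/s times the cost removed. The non-root vertices left at the end form a last group, which is already attached at cost less than s.

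The groups partition $V(T_+)\setminus V(T_-)$, and their attachment costs sum to at most $(1+\eta/s)(c(T_+)-c(T_-))$. Attach groups to $T_-$ in order of increasing cost per vertex, until they contain at least a θ fraction of these vertices. All but the last of them cost at most a θ fraction of the sum, and the last costs at most 3s. Return a spanning tree of the result. □

**5.4 Putting it all together**

**Lemma 5.6.** *For every fixed ε ∈ (0, 1/2], k-MST has a polynomial-time (1, 2+8ε, 1)-augmentation.*

*Proof.* Given S, x′ and x, put η = ε²x and s = εx. Try every set W that consists of r and at most 2/ε² other vertices of G/S. Let V′ consist of W and the vertices with an edge of cost at most η to W. Run Lemmas 5.4 and 5.5 for every k ≤ |V′|.

Among the resulting trees and the one-vertex tree, choose a largest T of cost at most (2+8ε)x−x′. Adding its edges to S gives a tree S′ ⊇ S with |S|+|T|−1 vertices and the required cost.

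It remains to show that |S′| ≥ best(x). Let O have best(x) vertices and cost at most x. We may assume that |O| > |S|. Let J be the near-tour of Lemma 5.1, and choose a maximal set of non-root vertices of J with pairwise distances greater than η. They lie on a closed walk around O of length at most 2x, so there are at most 2/ε² of them.

Let W consist of these vertices and r. By maximality, J lies in V′. For this W and k = |J|, we obtain a tree with at least |J| ≥ |O|−|S|+1 vertices and cost at most

$$(1+\varepsilon)(2x-x'+3\varepsilon^2x)+3\varepsilon x\le(2+8\varepsilon)x-x'.\qquad\square$$

**Theorem 5.1.** *For every fixed ε > 0, incremental k-MST has polynomial-time algorithms of ratio 3+2√2+ε (deterministic) and $\min_{\beta>1}(2\beta-1)/\ln\beta+\varepsilon$ (randomized). The minimum is less than 4.312.*

*Proof.* Apply Theorem 4.1 to Lemma 5.6, starting from the one-vertex tree, and rescale ε. The slack ε also allows the budgets to be rounded to rationals. The numerical bound is obtained at β = 2.15. To turn the chain into a sequence of edges, list the edges of each phase in an order that keeps the tree connected. □

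## 6 Concluding Remarks

In each of our applications, most or all of the offline factor is paid once over the whole chain, instead of once in every phase. Two gaps remain. The best randomized polynomial-time ratio for k-vertex cover lies between e and 2√e. For k-MST we do not know whether 4 and e can be reached in polynomial time; an efficient complete family of (1, 1+ε, 2)-plans would settle the deterministic case up to ε.

Our algorithms for these two problems enumerate sets of O(1/ε) and O(1/ε²) vertices, respectively, and it would be useful to avoid this.
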